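# Exact decay rates of unique information for affine stable systems with many sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) measures the unique information (UI) that each of two sources holds about a target. Goswami and Merkley found affine systems with stable noise in which one UI term is zero. We ask how much UI one stable sensor keeps against $n$ independent stable sensors of the same target. With Gaussian noise it keeps none once $n$ is large. With Cauchy noise, we show that a sensor of scale $\gamma<1$ keeps UI against any number of unit-scale sensors. This UI decays exponentially in $n$, and the exact exponent is a one-variable minimum involving the arithmetic-geometric mean. For stability index $\alpha<1$, the decay is $\exp(-(E+o(1))n^{\alpha/(2-\alpha)})$, and the explicit constant $E$ has a phase transition in $\gamma$. More generally, for all symmetric stable noises with the single sensor non-Gaussian, we prove that the UI either vanishes for large $n$ or decays at an explicit rate. The proofs rest on large deviation theorems in the frequency domain.

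## 1 Introduction

PID [1] splits the information that sources $X$ and $Y$ carry about a target $M$ into unique, redundant and synergistic parts. The BROJA-PID [2] defines these parts through an optimization over couplings, which has been solved for few continuous systems.

For Gaussian systems with a scalar target, one UI term is always zero [3]. For vector targets, Gaussian couplings are optimal [4], and a closed form was found recently [5]. Goswami and Merkley [6] extended the scalar result to stable noise. They construct a Markov chain $M\to X\to Y$, so their exact results concern systems in which one UI term vanishes.

Stable noise raises a question that has no Gaussian counterpart. Averaging enough poor Gaussian sensors reproduces a good one. When $\alpha\le1$, no average of stable sensors is better than one of them, although together they determine $M$ to any accuracy. *How much unique information does one good sensor keep against $n$ poor ones?*

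The closest earlier work concerns Le Cam's deficiency [7]. Location experiments are classically compared through convolution factors [8, 9], and the deficiency caused by additional observations is studied in [9, 10]. Lou, Bresler and Pananjady [11] use signed kernels to bound the deficiency between certain single-observation location models from above. Banerjee et al. [12] bound the UI from below by a deficiency. To our knowledge, no decay rate was known for the question above, for either the UI or the deficiency. Our contributions are:

1. In Sec. 3, we show that the UI is governed by the first frequency at which the $n$ sensors become worse than the single sensor. We locate this frequency with analogues of the theorems of Cramér and Nagaev.
2. In Sec. 4, we derive exact decay rates for the Cauchy system, for $\alpha<1$, and for unequal stability indices.
3. In Sec. 5, we derive the exact rates of two deficiencies, and we correct a multivariate claim of [6].

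## 2 Background

**Notation**: Logarithms are natural, and $\hat h(t)=\int e^{itx}h(x)\,dx$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The positive constants $c,C$ may change from line to line and never depend on $n$. Relative entropy is denoted by $\mathrm{KL}$, and the arithmetic-geometric mean by $\mathrm{AGM}$.

**PID Background**: Let $\Delta_P$ be the set of joint laws $Q$ whose $(M,\vec X)$ and $(M,Y)$ marginals agree with those of $P$. We study the BROJA unique information

$$U_n=UI(M;Y\backslash\vec X)=\inf_{Q\in\Delta_P}I_Q(M;Y|\vec X).\tag{1}$$

When the mutual informations are finite, $U_n$ fixes the other three PID terms. For example, the redundancy is $I(M;Y)-U_n$.

**Stable sensor system**: Fix $\alpha\in(0,2]$, $\beta\in(0,2)$ and $\gamma>0$. Both $\alpha$ and $\beta$ are stability indices, since all our noises are symmetric. Let $f$ and $g$ be the densities with $\hat f(t)=e^{-|t|^\alpha}$ and $\hat g(t)=e^{-|\gamma t|^\beta}$. The system is

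$$\vec X=M\vec 1_n+\vec Z,\qquad Y=M+W,\tag{2}$$

where $Z_1,\dots,Z_n$ are i.i.d. with density $f$, $W$ has density $g$, and the noises are independent of $M$. The sequence $U_n$ is non-increasing, because adjoining a conditionally independent sensor to a coupling cannot increase $I_Q(M;Y|\vec X)$.

Our lower bounds assume that $M$ has a density $p$ with

$$p(\theta)\ge c\,e^{-C\theta^2}\quad\forall\,\theta\in\mathbb R.\tag{3}$$

Gaussian, Laplace and symmetric stable targets all qualify. Our upper bounds hold for every $P(M)$.

**Stable densities**: The densities $f$ and $g$ are smooth, even and positive. Moreover, $g(x)$ lies between two positive multiples of $(1+|x|)^{-1-\beta}$, and the same holds for $f$ with exponent $-1-\alpha$ when $\alpha<2$ [13]. For $\alpha\ge1$, $f$ extends analytically to the strip $|\mathrm{Im}\,z|<\xi_\alpha$, where $\xi_1=1$ and $\xi_\alpha=\infty$ for $\alpha>1$. We define the Fisher information $J$ and, for $\alpha\ge1$, two further functions:

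$$J=\int\frac{(f')^2}{f},\qquad\Lambda(\xi)=\log\int|f(x+i\xi)|\,dx,\qquad\Lambda^*(s)=\sup_{0\le\xi<\xi_\alpha}\big(s\xi-\Lambda(\xi)\big).$$

For $\alpha=1$, we have $|f(x+i\xi)|=\pi^{-1}[(x^2+(1+\xi)^2)(x^2+(1-\xi)^2)]^{-1/2}$. Gauss's formula $\int_{\mathbb R}[(x^2+a^2)(x^2+b^2)]^{-1/2}dx=\pi/\mathrm{AGM}(a,b)$ [14] then gives

$$\Lambda(\xi)=-\log\mathrm{AGM}(1+\xi,1-\xi).\tag{4}$$

## 3 A criterion for computing the decay rate

We measure how well the $n$ sensors transmit the frequency $t$ of the target by

$$m_n(t)=\sup\big\{|\mathbb E\,\Phi(\vec Z)|:\ |\Phi|\le1,\ \ \Phi(\vec x+\theta\vec 1_n)=e^{it\theta}\Phi(\vec x)\ \ \forall\,\vec x,\theta\big\}.\tag{5}$$

To see its role, suppose that a shift-equivariant kernel produced $Y$ from $\vec X$. Then $\Phi=\mathbb E[e^{itY}|\vec X]$ would be admissible in (5), which would force $m_n(t)\ge\hat g(t)$. Proposition 1 says that, on the logarithmic scale, $U_n$ equals $\hat g(t)^2$ at the first frequency where this inequality fails.

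**Proposition 1.** *Assume (3). Let $T=T_n$ be a positive power of $n$, and let $R$ be continuous on $(0,\infty)$. Suppose that:*

*(H1) $-T^{-\beta}\log m_n(sT)\to R(s)$, uniformly on compact subsets of $(0,\infty)$;*

*(H2) for some $\eta>0$ and all large $n$, $m_n(t)\ge\hat g(t)^{1/8}$ on $[0,\eta T]$;*

*(H3) for some $s_*\in(0,\infty)$, $R(s)<(\gamma s)^\beta$ when $s<s_*$, and $R(s)>(\gamma s)^\beta$ when $s>s_*$.*

*Then $U_n>0$ for every $n$, and $-\log U_n\sim2(\gamma s_*T)^\beta$.*

The proof is in Appx. B. Its main step combines the optimizers of (5) at different frequencies into a single non-negative kernel.

**Proposition 2.** *Conditions (H1) and (H2) hold in each of the following cases.*

| Indices | $T$ | $R(s)$ |
|---|---|---|
| $\beta=1\le\alpha$ | $n$ | $\Lambda^*(s)$ |
| $\beta=\alpha<1$ | $n^{1/(2-\beta)}$ | $\min_{0\le u\le s}\{u^\alpha+(s-u)^2/(2J)\}$ |
| $\beta<\min(\alpha,1)$ | $n^{1/(2-\beta)}$ | $s^2/(2J)$ |
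| $1<\beta<\alpha$ | $n^{(\alpha-1)/(\alpha-\beta)}$ | $s^\alpha$ |

The proof is in Appx. C. The first row has the form of Cramér's theorem [15], and the second has the form of Nagaev's theorem for stretched-exponential tails [16]. Here, frequency takes the place of the value of a sum.

## 4 Computing decay rates for stable distributions

Theorems 1–3 assume (3). In each of them, $U_n>0$ for every $n$.

### 4.1 UI of the Cauchy system

**Theorem 1.** *Let $\alpha=\beta=1$ and $\gamma<1$. Then*

$$\lim_{n\to\infty}-\frac1n\log U_n=2\gamma\min_{\gamma<\xi<1}\frac{-\log\mathrm{AGM}(1+\xi,1-\xi)}{\xi-\gamma}.$$

*Proof.* See Appx. D.1. For $\gamma=1/2$, the limit is approximately $0.784$. $\square$

### 4.2 UI of systems with heavier tails

**Theorem 2.** *Let $\alpha=\beta<1$ and $\gamma<1$. Then*

$$-\log U_n\sim2\gamma^\alpha(2JHn)^{\alpha/(2-\alpha)},\qquad H=\max_{0\le v\le\gamma}\frac{\gamma^\alpha-v^\alpha}{(1-v)^2}.$$

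*Moreover, $H=\gamma^\alpha$ if and only if $\gamma^\alpha\le(1-\alpha/2)^{2-\alpha}(1-\alpha)^{\alpha-1}$.*

*Proof.* See Appx. D.2. $\square$

Below this threshold, it is optimal to share the critical frequency among all sensors. Above it, it is better to let one sensor carry a positive fraction $v$ of that frequency. For $\alpha=1/2$, the threshold is $\gamma=27/32$.

### 4.3 UI of systems with unequal stability indices

**Theorem 3.** *Let $\beta<\alpha\le2$ and $\gamma>0$. Then*

$$-\log U_n\sim\begin{cases}2\,(2J\gamma^2n)^{\beta/(2-\beta)}&\beta<1,\\[2pt]2\gamma n\,\inf_{\xi>\gamma}\Lambda(\xi)/(\xi-\gamma)&\beta=1,\\[2pt]2\,(\gamma^\alpha n^{\alpha-1})^{\beta/(\alpha-\beta)}&\beta>1.\end{cases}$$

*Proof.* See Appx. D.1 and D.2. $\square$

For $\alpha=2$, we have $\Lambda(\xi)=\xi^2/4$. Hence a Cauchy sensor with $\gamma=1/2$ has exponent $0.5$ against Gaussian sensors, compared with $0.784$ against Cauchy sensors. Both have $J=1/2$, so Fisher information does not determine the rate.

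### 4.4 Systems whose UI vanishes

The next theorem covers all remaining values of $(\alpha,\beta,\gamma)$.

**Theorem 4.** *Suppose that $\alpha<\beta$, or that $\alpha=\beta$ and either $\alpha>1$ or $\gamma\ge1$. Then, for all large $n$ and every $P(M)$, some $Q\in\Delta_P$ is a Markov chain $M\to\vec X\to Y$, and so $U_n=0$.*

*Proof.* See Appx. D.3. The cases with $\alpha=\beta$ use the noise-addition argument of [6]. $\square$

## 5 Consequences for deficiencies and multivariate stable systems

For a Markov kernel $K$, let $K_\theta$ be the law of its output when its input is $\theta\vec 1_n+\vec Z$. Le Cam's deficiency [7] and the weighted output deficiency [12] are

$$\delta_n^{LC}=\inf_K\sup_\theta\|K_\theta-g(\cdot-\theta)\|_1,\qquad\delta_n^{KL}=\inf_K\int\mathrm{KL}\big(g(\cdot-\theta)\,\|\,K_\theta\big)\,p(\theta)\,d\theta.$$

**Corollary 1.** *In Theorems 1–3, $\log\delta_n^{KL}\sim2\log\delta_n^{LC}\sim\log U_n$.*

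*Proof.* See Appx. D.3. $\square$

For $\alpha=\beta\le1$ and $\gamma<1$, the pair $(\vec X,Y/\gamma)$ is an instance of System 1 of [6]. Theorem 2 of [6] ranks such sources by their largest gain, and would give a chain $M\to Y\to\vec X$ for every $n$. This is impossible for Gaussian $M$, since $I(M;\vec X)\to\infty$ while $I(M;Y)$ is finite. The gap is that the function in equation (126) of [6] need not be a characteristic function. Our proofs do not use that theorem. Theorems 1 and 2 above confirm one of its predictions: the sensor with the largest gain never becomes redundant.

## 6 Discussion and Limitations

Theorems 1–4 determine the large-$n$ behavior of the UI for every system of the form (2). The rates are the same for all targets satisfying (3). For $\alpha=\beta\le1$ and $\gamma<1$, the coupling that attains them is nonlinear in the sensors, unlike the stable constructions of [6].

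**Limitations and Future Work**: We determine $\log U_n$ to first order and do not obtain prefactors. We do not treat skewed noise, vector-valued $Y$, or Gaussian $Y$.

Some condition like (3) is necessary. If $M$ takes finitely many values, the confusion matrix of a consistent guess of $M$ tends to the identity. The densities $g(\cdot-\theta)$ have bounded ratios, so for large $n$ applying the inverse matrix to them gives probability densities. Drawing $Y$ from these shows that $U_n=0$. The exact Cauchy exponent for a target that is uniform on an interval remains open.

# A Preliminary lemmas

Let $S(\vec x)$ be the sample median, and let $D(\vec x)=(x_2-x_1,\dots,x_n-x_1)$. When no argument is shown, both are evaluated at $\vec Z$. Since $S(\vec x)-x_1$ is a function of $D(\vec x)$, the map $(S,D)$ is a bijection of $\mathbb R^n$ that preserves Lebesgue measure.

For $h\in L^1(\mathbb R^n)$, let $h^b(\sigma)$ be its value at the point with median $\sigma$ and differences $b$. Put $F=f^{\otimes n}$. The functions allowed in (5) are exactly $e^{itS}V(D)$ with $|V|\le1$. Therefore

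$$m_n(t)=\mathbb E\big|\mathbb E[e^{itS}|D]\big|=N_t(F),\qquad\text{where }N_t(h)=\int\big|\widehat{h^b}(t)\big|\,db.\tag{6}$$

The supremum in (5) is attained, and $m_n$ is even and continuous. The functional $N_t$ is a seminorm with $N_t(h)\le\|h\|_1$.

**Lemma 1.** *We have $\Pr(|S|>r)\le2(1+r^2)^{-cn}$ for all $r>0$. Hence $\mathbb E|S|^k=O(n^{-k/2})$ for each fixed $k$.*

*Proof.* Let $q=\Pr(Z_1>r)$. The Chernoff bound gives $\Pr(S>r)\le(4q(1-q))^{n/2}$. The ratio $-\log(4q(1-q))/\log(1+r^2)$ is positive and continuous, and it stays away from zero as $r\to0$ and as $r\to\infty$. This proves the tail bound, and integrating it gives the moments. $\square$

Fix a smooth even $\chi\ge0$ supported in $[-3/4,3/4]$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Let $f_j$ and $g_j$ have Fourier transforms $\hat f\,\chi(\cdot-j)$ and $\hat g\,\chi(\cdot-j)$. For compactly supported $\psi\in C^3$, integration by parts gives

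$$\Big|\int\psi(t)e^{-itx}dt\Big|\le C\big(\|\psi\|_1+\|\psi'''\|_1\big)(1+|x|)^{-3}.\tag{7}$$

**Lemma 2.** *For $0\le r\le3$, $j\in\mathbb Z$ and real $x,\xi$,*

$$|f_j^{(r)}(x+i\xi)|\le C(1+|\xi|)^3(1+|j|)^6\,e^{-(|j|-1)_+^\alpha+|\xi|(|j|+1)}\,(1+|x|)^{-1-\alpha}.$$

*For $j\ne0$, $|g_j(x)|\le C|j|^3\,\hat g(|j|-1)\,g(x)$.*

*Proof.* For $|t|\ge1/4$, the first three derivatives of $\hat f$ are at most $C(1+|t|)^3\hat f(t)$ in modulus, and likewise for $\hat g$. For $j\neq0$, apply (7) to $t^re^{t\xi}\hat f(t)\chi(t-j)$ and to $\hat g(t)\chi(t-j)$, and use $(1+|x|)^{-3}\le Cg(x)$. For $j=0$, apply (7) to $t^re^{t\xi}\chi(t)$ and convolve the result with $f$. $\square$

**Lemma 3.** *The following bounds hold.*

*(i) $m_{n+k}(t+u)\ge m_n(t)\,m_k(u)$.*

*(ii) $m_n(t)\ge e^{-|t|^\alpha}$ and $m_n(t)\ge e^{-n^{1-\alpha}|t|^\alpha}$.*

*(iii) For each $\varepsilon>0$ there is $c>0$ such that $m_n(t)\ge e^{-(1+\varepsilon)t^2/(2nJ)}$ for $|t|\le cn$ and large $n$.*

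*Proof.* For (i), multiply optimal functions of disjoint sets of sensors. For (ii), take $\Phi=e^{itx_1}$, and then $\Phi=e^{it\bar x}$ with $\bar x$ the sample mean.

For (iii), we use Le Cam's one-step estimator [17]. Let $\rho=-f'/f$, so that $\mathbb E\rho(Z_1)=0$ and $\mathbb E\rho(Z_1)^2=\mathbb E\rho'(Z_1)=J$. Both $\rho'$ and $\rho''$ are bounded, by Lemma 2 if $\alpha<2$ and by inspection if $\alpha=2$. The equivariant statistic $\tilde S=S+(nJ)^{-1}\sum_l\rho(Z_l-S)$ satisfies

$$\tilde S=\frac1{nJ}\sum_l\rho(Z_l)+S\Big(1-\frac1{nJ}\sum_l\rho'(Z_l)\Big)+O(S^2).$$

By Lemma 1 and the Cauchy–Schwarz inequality, the last two terms have $L^2$ norm $O(1/n)$. Thus $n\mathbb E\tilde S^2\to1/J$. Since $\cos x\ge1-x^2/2$, some fixed $k$ satisfies $m_k(u)\ge1-(1+\varepsilon/2)u^2/(2kJ)$ for all $u$. By (i), $m_n(t)\ge m_k(t/l)^l$ with $l=\lfloor n/k\rfloor$, which gives (iii). $\square$

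# B Proof of Proposition 1

Write $a_n=T^\beta$. Parts 1–3 construct a coupling and bound $U_n$ from above. Part 4 bounds $U_n$ from below.

**Part 1: Specifying a kernel $K(Y|\vec X)$**

Fix $s<s_*$, and decrease $\eta$ so that $\eta<s$. By (H3), there is $\varepsilon\in(0,1/4)$ with $R(\sigma)\le(1-3\varepsilon)(\gamma\sigma)^\beta$ on $[\eta/2,s]$. Fix an integer $k\ge9/\varepsilon$.

*Frequencies near an integer $j\ge1$.* For each $u$, choose $V_u$ with $|V_u|\le1$ such that $\psi_u(t)=\mathbb E[e^{itS}V_u(D)]$ satisfies $\psi_u(u)=m_n(u)$. Then $|\psi_u|\le m_n$ everywhere. For large $n$, Lemma 1 gives $|\psi_u^{(k)}|\le\mathbb E|S|^k\le1$.

We use the Landau–Kolmogorov inequality in the following form. If $|\psi|\le\mu\le1$ and $|\psi^{(k)}|\le1$ on an interval of length 2, then $|\psi^{(r)}|\le C_k\mu^{1-r/k}$ there for $r\le k$, with $C_k\geq 1$. This follows from Taylor's formula on subintervals of length $\mu^{1/k}$.

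Let $\mu_j$ and $\nu_j>0$ be the maximum and minimum of $m_n$ on $B_j=[j-1,j+1]$. Put $L_j=C_k\mu_j^{1-3/k}/\nu_j\ge1$. Then $|\psi_u^{(r)}|\le L_j\nu_j$ on $B_j$ for $r=1,2,3$. With $N=\lceil3L_j\rceil$, define

$$H_j(t,b)=\chi(t-j)\sum_{l\in\mathbb Z}\chi(Nt-l)\,\frac{V_{l/N}(b)}{\psi_{l/N}(t)}.$$

At each $t$, at most two terms are non-zero. Each such term has $l/N\in B_j$ and $|t-l/N|\le1/(4L_j)$, so $|\psi_{l/N}(t)|\ge3\nu_j/4$. Consequently, for $r\le3$,

$$\mathbb E[e^{itS}H_j(t,D)]=\chi(t-j),\qquad|\partial_t^rH_j|\le CL_j^3/\nu_j\le C\mu_j^{3-9/k}\nu_j^{-4}.\tag{8}$$

We claim that, for large $n$,

$$\mu_j^{3-9/k}\nu_j^{-4}\le Ce^{(1-\varepsilon)(\gamma j)^\beta}\qquad\text{for }1\le j\le sT.\tag{9}$$

If $j\le\eta T/2$, then $\mu_j\le1$, and (H2) gives $\nu_j^{-4}\le e^{(\gamma(j+1))^\beta/2}$, which suffices. Otherwise, (H1) shows that the logarithm of the left side is $(1+9/k)R(j/T)a_n+o(a_n)$, uniformly in $j$. Our choice of $\varepsilon$ and $k$ then gives (9).

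Now set

$$\kappa_j(z,b)=\frac1\pi\,\mathrm{Re}\int\hat g(t)H_j(t,b)e^{-itz}dt.$$

By (7)–(9),

$$|\kappa_j(z,b)|\le Cj^3\,\hat g(j-1)\,e^{(1-\varepsilon)(\gamma j)^\beta}g(z).$$

These coefficients are summable and do not depend on $n$. Using also Lemma 2, we can fix an integer $\tau$, independent of $n$, such that

$$\sum_{\tau<j\le sT}|\kappa_j|\le g/8\qquad\text{and}\qquad\sum_{|j|>\tau}|g_j|\le g/8.$$

Also $\int\kappa_j(z,b)\,dz=0$, because $H_j(0,b)=0$.

*Low frequencies.* Let $\varphi(t)=\mathbb Ee^{itS}$ and $\chi_\tau=\sum_{|j|\le\tau}\chi(\cdot-j)$. Let $\kappa_0$ be the real function with Fourier transform $\hat g\chi_\tau/\varphi$. Then $\int\kappa_0=1$, and

$$\kappa_0=g-\sum_{|j|>\tau}g_j+g*e_n,\qquad\text{where }\hat e_n=\chi_\tau(1/\varphi-1).$$

By Lemma 1, $\hat e_n\to0$ in $C^3$. Hence (7) gives $|g*e_n|\le g/8$ for large $n$.

Combining these bounds, we obtain a probability density in $y$:

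$$K(y|\vec x)=\kappa_0(y-S(\vec x))+\sum_{\tau<j\le sT}\kappa_j\big(y-S(\vec x),D(\vec x)\big)\ \ge\ \tfrac12\,g(y-S(\vec x)).\tag{10}$$

**Part 2: Specifying $Q$ and showing $Q\in\Delta_P$**

By construction, $\mathbb E\kappa_0(z-S)=\sum_{|j|\le\tau}g_j(z)$. By (8), $\mathbb E\kappa_j(z-S,D)=g_j(z)+g_{-j}(z)$. Thus $K_\theta$ has density $(g-r_n)(\cdot-\theta)$, where $r_n=\sum_{|j|>sT}g_j$. We have $\int r_n=0$, and Lemma 2 gives

$$|r_n|\le\zeta_n\,g,\qquad\zeta_n=e^{-((\gamma s)^\beta+o(1))a_n}.\tag{11}$$

Keep the law of $(M,\vec X)$, and define

$$Q(y|\vec x,\theta)=K(y|\vec x)+r_n(y-\theta)\,\frac{\mathbb I[|S(\vec x)-\theta|\le1]}{\Pr(|S|\le1)}.$$

When the indicator is one, $g(y-\theta)\le Cg(y-S(\vec x))$. So (10) and (11) give $|Q/K-1|\le C\zeta_n$ everywhere, and $Q$ is a probability density in $y$ for large $n$. Averaging over $\vec X$ given $M=\theta$ returns exactly $g(y-\theta)$. Hence $Q\in\Delta_P$.

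**Part 3: Bounding $U_n$ from above**

Replacing $Q(Y|\vec X)$ by any other kernel can only increase the expected relative entropy. Relative entropy is at most the $\chi^2$ divergence. Therefore

$$U_n\le I_Q(M;Y|\vec X)\le\mathbb E\,\mathrm{KL}\big(Q(\cdot|\vec X,M)\,\|\,K(\cdot|\vec X)\big)\le C\zeta_n^2.$$

Letting $s\uparrow s_*$ gives $\liminf_n(-\log U_n)/a_n\ge2(\gamma s_*)^\beta$.

**Part 4: Bounding $U_n$ from below**

For any kernel $K$, put $\mathcal E_K(\theta)=\|K_\theta-g(\cdot-\theta)\|_1$. Given $Q\in\Delta_P$, take $K=Q(Y|\vec X)$ and use convexity of relative entropy, as in [12]. Together with Pinsker's inequality, this gives

$$U_n\ge\delta_n^{KL}\ge\tfrac12\inf_K\int\mathcal E_K^2\,p.\tag{12}$$

Fix $s>s_*$, and put $t=sT$ and $A=(\gamma s)^\beta$, so that $\hat g(t)=e^{-Aa_n}$. By (H1) and (H3), there are $\eta'>0$ and $\varepsilon\in(0,A/2)$ such that, for large $n$,

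$$m_n(u)\le e^{-(A+2\varepsilon)a_n}\qquad\text{whenever }|u-t|\le\eta'T.$$

We localize the target with the classical cutoff obtained by repeated averaging. Let $w$ be the density of a sum of $k=\lceil2Aa_n\rceil$ independent variables, each uniform on $[-e/(\eta'T),e/(\eta'T)]$. Then $w\le CT$, and $w$ is supported in $[-\ell,\ell]$ with $\ell=O(T^{\beta-1})$. Moreover, $|\hat w(u)|\le\min\{1,(\eta'T/(e|u|))^k\}$. It follows that

$$\int|\hat w(u-t)|\,m_n(u)\,du\le CTe^{-(A+2\varepsilon)a_n}.\tag{13}$$

Define $G(\vec x)=\int w(\theta)e^{-it\theta}F(\vec x-\theta\vec 1_n)\,d\theta$. Its slices satisfy $\widehat{G^b}(u)=\hat w(u-t)\widehat{F^b}(u)$. By Fourier inversion and (6), $\int\sup_\sigma|G^b(\sigma)|\,db$ is at most the left side of (13). Splitting the $\sigma$-integral at $|\sigma|=\ell+e^{\varepsilon a_n}$ and using Lemma 1, we get

$$\|G\|_1\le CT(\ell+e^{\varepsilon a_n})e^{-(A+2\varepsilon)a_n}+\Pr(|S|>e^{\varepsilon a_n})=o(\hat g(t)).$$

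For any $K$, the function $\Psi(\vec x)=\int e^{ity}K(dy|\vec x)$ satisfies $|\Psi|\le1$ and

$$\big|e^{-it\theta}\,\mathbb E\Psi(\theta\vec 1_n+\vec Z)-\hat g(t)\big|\le\mathcal E_K(\theta).$$

Integrating against $w$ gives $|\int\Psi G-\hat g(t)|\le\int w\,\mathcal E_K$. Hence, for large $n$ and every $K$,

$$\int w\,\mathcal E_K\ge\hat g(t)/2.\tag{14}$$

Since $\beta<2$, we have $\ell^2=o(a_n)$. So (3) gives $\int w^2/p\le CTe^{C\ell^2}=e^{o(a_n)}$. By the Cauchy–Schwarz inequality, (12) and (14) yield $U_n\ge\delta_n^{KL}\ge e^{-(2A+o(1))a_n}$.

Letting $s\downarrow s_*$ completes the asymptotics. Since $U_n$ is non-increasing, it is positive for every $n$. $\square$

# C Proof of Proposition 2

We first check (H2). For $\beta\le1$, Lemma 3(iii) gives $-\log m_n(t)\le t^\beta(t/T)^{2-\beta}/J$ for $0\le t\le cT$. For $\beta>1$, Lemma 3(ii) gives $-\log m_n(t)\le t^\beta(t/T)^{\alpha-\beta}$. In both cases, a small $\eta$ works.

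For (H1), it suffices to find the limit along $t=s_nT$ with $s_n\to s>0$. We again write $a_n=T^\beta$.

Let each $h_l$ be a finite sum of the $f_j$, or $f$ itself when $\alpha\ge1$ and $|\xi|<\xi_\alpha$. In (6), shift the $\sigma$-integral defining the Fourier transform to the line $\mathrm{Im}\,\sigma=\xi$. Lemma 2 justifies the shift, and we obtain, for all real $t$,

$$N_t(h_1\otimes\dots\otimes h_n)\le e^{-t\xi}\prod_l\|h_l(\cdot+i\xi)\|_1.\tag{15}$$

In particular, for $\alpha\ge1$,

$$m_n(t)\le e^{n\Lambda(\xi)-t\xi}.\tag{16}$$

## C.1 The case $\beta=1\le\alpha$

Taking $n=1$ in (16) gives $\Lambda(\xi)\ge t\xi-|t|^\alpha$ for all $t$. Thus $\Lambda\ge0$, and $\Lambda^*$ is finite, convex and continuous on $(0,\infty)$. Inequality (16) also gives $\limsup n^{-1}\log m_n(ns_n)\le-\Lambda^*(s)$. It remains to prove the matching lower bound.

The zeros of $f$ in the strip are isolated. By Lemma 2 and dominated convergence, $\Lambda$ is therefore continuously differentiable. It is even, so $\Lambda'(0)=0$. Its derivative is unbounded above, by (4) for $\alpha=1$ and by superlinear growth for $\alpha>1$. Choose $\xi>0$ with $\Lambda'(\xi)=s$.

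The probability density $e^{-\Lambda(\xi)}|f(\cdot+i\xi)|$ is even and positive almost everywhere. For large $n$, the median of $n$ samples from it lies in $[-1,1]$ with probability at least $1/2$. The Fourier transform of $F^b(\cdot+i\xi)$ is $e^{u\xi}\widehat{F^b}(u)$, so inversion gives

$$\tfrac12e^{n\Lambda(\xi)}\le\int\!\!\int_{-1}^1|F^b(\sigma+i\xi)|\,d\sigma\,db\le\frac1\pi\int e^{u\xi}m_n(u)\,du.\tag{17}$$

We now localize this integral as in the Gärtner–Ellis argument [15]. Fix $\varepsilon\in(0,1)$. For small $\delta>0$,

$$\Lambda(\xi\pm\delta)\le\Lambda(\xi)\pm\delta s+\delta\varepsilon/2.$$

Apply (16) at $\xi+\delta$ for $u>n(s+\varepsilon)$, and at $\xi-\delta$ for $u<n(s-\varepsilon)$. These two ranges contribute at most $2\delta^{-1}e^{n(\Lambda(\xi)-\delta\varepsilon/2)}$ to the last integral in (17). Hence some $u_n$ with $|u_n-ns|\le\varepsilon n$ satisfies

$$m_n(u_n)\ge(2\varepsilon n)^{-1}e^{-n(\xi(s+\varepsilon)-\Lambda(\xi))}.$$

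To pass from this frequency to $t=ns_n$, set aside $k=\lceil\varepsilon n\rceil$ sensors. For large $n$, we have $|t-u_{n-k}|\le(s+2)k$. Lemma 3(i) and (ii) give

$$m_n(t)\ge m_{n-k}(u_{n-k})\,e^{-k(s+2)^\alpha}.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ yields $\liminf n^{-1}\log m_n(t)\ge-(s\xi-\Lambda(\xi))\ge-\Lambda^*(s)$.

## C.2 The cases $\beta<1$ with $\beta\le\alpha$

Here $a_n=T^2/n$ and $T=o(n)$.

*Lower bound on $m_n$.* For $\beta<\alpha$, this is Lemma 3(iii). For $\beta=\alpha$, combine that lemma with $m_n(t)\ge m_1(uT)\,m_{n-1}(t-uT)$ and optimize over $u$.

*Upper bound on $m_n$.* Fix a small $\varepsilon>0$, and let $f_{\rm lo}=\sum_{|j|\le\varepsilon T}f_j$. Call the other $f_j$ *high*. By Lemma 2, for large $n$,

$$\omega_n:=\sum_{|j|>\varepsilon T}\sum_{r\le2}\|f_j^{(r)}\|_1\le e^{-(\varepsilon T)^\alpha/2}.$$

We use shifts $\xi=\lambda T^{\beta-1}$ with $0\le\lambda\le s/J$. If $\varepsilon$ is small enough, then for $1\le|j|\le\varepsilon T$,

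$$\xi(|j|+1)\le2\lambda\varepsilon^{1-\beta}|j|^\beta\le|j|^\alpha/2.$$

Lemma 2 therefore bounds $\|f_{\rm lo}'''(\cdot+i\xi)\|_1$ uniformly over these shifts. Taylor's formula gives

$$\|f_{\rm lo}(\cdot+i\xi)\|_1\le\big\|f+i\xi f'-\tfrac12\xi^2f''\big\|_1+C\xi^3+\omega_n\le1+\tfrac12J\xi^2+C\xi^3+\omega_n.$$

The last step uses $|z|\le(f+|z|^2/f)/2$, together with $\int f''=0$ and $\int(f'')^2/f<\infty$. Since $n\xi^2=\lambda^2a_n$, we obtain, uniformly in $\lambda$ and $0\le k\le n$,

$$\|f_{\rm lo}(\cdot+i\xi)\|_1^{\,n-k}\le e^{(J\lambda^2/2+o(1))a_n}.\tag{18}$$

Expand $F$ by writing each factor as $f_{\rm lo}$ plus its high pieces. For fixed $k_0$, the terms with more than $k_0$ high factors have total $L^1$ norm at most $C(n\omega_n)^{k_0+1}$.

If $\beta<\alpha$, take $k_0=0$. The discarded terms are then smaller than $e^{-Ba_n}$ for every fixed $B$. By (15) and (18) with $\lambda=s/J$, the remaining term contributes at most $e^{-(s^2/(2J)+o(1))a_n}$ to $N_t(F)$, as required.

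If $\beta=\alpha$, choose $k_0$ with $(k_0+1)\varepsilon^\alpha/2>R(s)$, so that the discarded terms are again negligible. Consider a term with high indices $j_1,\dots,j_k$, where $k\le k_0$. Put $u=\sum_l|j_l|/T$ and $\lambda=(s-u)_+/J$. By (15), (18) and Lemma 2, its seminorm $N_t$ is at most

$$\exp\Big(-\frac{(s-u)_+^2}{2J}\,a_n+o(a_n)\Big)\prod_{l=1}^k|j_l|^6e^{-|j_l|^\alpha},$$

uniformly over these terms. Since $\alpha<1$, we have $\sum_l|j_l|^\alpha\ge u^\alpha a_n$. Also $u^\alpha+(s-u)_+^2/(2J)\ge R(s)$ for all $u\ge0$. The bound is thus at most

$$e^{-(1-\varepsilon)R(s)a_n+o(a_n)}\prod_{l=1}^k|j_l|^6e^{-\varepsilon|j_l|^\alpha}.$$

Summing over the indices and their positions costs a factor $O(n^{k_0})=e^{o(a_n)}$. Letting $\varepsilon\to0$ finishes this case.

## C.3 The case $1<\beta<\alpha$

Put $r=t/n$. Then $r\to\infty$ and $nr^\alpha=s_n^\alpha a_n$. Lemma 3(ii) gives $m_n(t)\ge e^{-nr^\alpha}$.

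Summing Lemma 2 over $j$ shows that, for each $\varepsilon\in(0,1)$ and $\xi\ge1$,

$$\Lambda(\xi)\le\sup_{u\ge0}\big(\xi u-(1-\varepsilon)u^\alpha\big)+C_\varepsilon\xi.$$

At $\xi=\alpha r^{\alpha-1}$, this yields $\Lambda(\xi)\le(\alpha-1+o(1))r^\alpha$. Then (16) gives $m_n(t)\le e^{-(1+o(1))nr^\alpha}$. $\square$

# D Proofs of Theorems 1–4 and Corollary 1

For Theorems 1–3, it remains to verify (H3) and to evaluate $2(\gamma s_*T)^\beta$.

## D.1 Theorem 1, and Theorem 3 for $\beta=1$

We have $\Lambda^*(s)>\gamma s$ exactly when $s(\xi-\gamma)>\Lambda(\xi)$ for some $\xi\in[0,\xi_\alpha)$. Since $\Lambda\ge0$, this is equivalent to

$$s>s_*:=\inf_{\gamma<\xi<\xi_\alpha}\frac{\Lambda(\xi)}{\xi-\gamma}.$$

By (H1) and (H2), the convex function $\Lambda^*(s)-\gamma s$ is negative for small $s>0$. Thus $s_*>0$. The function is non-positive at $s_*$, so convexity makes it negative on $(0,s_*)$. This proves (H3).

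For $\alpha=1$, substitute (4). The infimum is attained because the ratio diverges at both ends of $(\gamma,1)$. $\square$

## D.2 Theorem 2, and Theorem 3 for $\beta\ne1$

For Theorem 2, substituting $u=vs$ gives

$$\frac{R(s)}{s^\alpha}=\min_{0\le v\le1}\Big\{v^\alpha+\frac{s^{2-\alpha}(1-v)^2}{2J}\Big\}.$$

This is below $\gamma^\alpha$ when $s^{2-\alpha}<2JH$, and above it when $s^{2-\alpha}>2JH$. Hence $s_*=(2JH)^{1/(2-\alpha)}$.

Next, $H=\gamma^\alpha$ exactly when $\gamma^\alpha v^{1-\alpha}(2-v)\le1$ on $(0,\gamma]$. This inequality holds automatically on $(\gamma,1]$. The maximum of $v^{1-\alpha}(2-v)$ occurs at $v=2(1-\alpha)/(2-\alpha)$, which gives the stated threshold.

For Theorem 3, solving $R(s)=(\gamma s)^\beta$ gives $s_*=(2J\gamma^\beta)^{1/(2-\beta)}$ when $\beta<1$, and $s_*=\gamma^{\beta/(\alpha-\beta)}$ when $\beta>1$. In both cases $R(s)/s^\beta$ is strictly increasing, so (H3) holds. $\square$

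## D.3 Theorem 4 and Corollary 1

Suppose that $\alpha=\beta$. If $\gamma\ge1$, start from $X_1$. If $\alpha>1$ and $n^{1-\alpha}\le\gamma^\alpha$, start from the sample mean. Either statistic is $M$ plus stable noise of scale at most $\gamma$. Adding independent stable noise produces the law of $Y$ given $M$.

Suppose that $\alpha<\beta$. We have $\mu_j\le1$, and Lemma 3(ii) gives $\nu_j\ge e^{-(j+1)^\alpha}$. Thus (9) holds for *every* $j\ge1$, with $k=4$ and $\varepsilon=1/8$. The construction in Part 1 of Appx. B therefore works with the sum in (10) taken over all $j>\tau$. Then $r_n=0$ in Part 2, and $K$ defines the required Markov chain. This proves Theorem 4.

For Corollary 1, Part 4 of Appx. B bounds $\delta_n^{KL}$ from below, and (12) bounds it from above by $U_n$. Inequality (11) gives $\delta_n^{LC}\le\zeta_n$ for each $s<s_*$. Inequality (14) gives $\delta_n^{LC}\ge\hat g(sT)/2$ for each $s>s_*$. Letting $s\to s_*$ completes the proof. $\square$
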